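# How Smooth Must the Kernel of a Radial Basis Function Classifier Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how the smoothness of the kernel limits the number of nodes for which radial basis function (RBF) classifiers have finite VC dimension. For every bounded measurable kernel, in any dimension, we show that finite VC dimension with $k$ nodes forces the kernel to agree with a $C^{k-1}$ function outside a set of arbitrarily small measure. For symmetric, unimodal, compactly supported kernels on the line we prove a converse with an exact threshold. For $k\ge2$, a typical kernel with a $C^r$ profile gives $k$-node nets finite VC dimension if and only if $r\ge 3k-1$. The proofs use covering numbers, a count of the limits of coalescing nodes, and transcendence degrees.**

## I. Introduction

Krzyżak, Linder, and Lugosi [12] studied classifiers obtained by thresholding RBF nets

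$$f(x)=\sum_{i=1}^k w_iK(A_i[x-c_i])+w_0 \tag{1}$$

where $K:\mathbb R^d\to\mathbb R$ is a fixed kernel, $w_i\in\mathbb R$, $c_i\in\mathbb R^d$, and the $A_i$ are nonsingular matrices. Denote by $V_k(K)$ the VC dimension of the class of sets $\{x:f(x)>0\}$. If it is finite, minimizing the empirical error over $n$ samples gives expected estimation error $O(\sqrt{V_k(K)/n})$ for every distribution. If it is infinite, no training method has a distribution-free bound tending to zero [5].

It is shown in [12] that $V_k$ is finite for window kernels such as the indicator of a ball, and that $V_2=\infty$ for a certain symmetric unimodal kernel on the line. The characterization of the good kernels is left open there. The counterexample, built on one of Macintyre and Sontag [15], contains a carefully hidden oscillation, which appears when two nodes cancel. We ask whether this behavior is exceptional or typical. The answer turns out to depend on the number of derivatives per node.

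Let us make the question precise. For an integer $r\ge1$, let $\mathcal K_r$ be the set of *profiles* $\varphi\in C^r[0,1]$ with $\varphi(1)=0$ and $\varphi'<0$ on $[0,1]$. Each profile defines a continuous, symmetric, unimodal kernel

$$K(x)=\varphi(\min\{|x|,1\}),\qquad x\in\mathbb R \tag{2}$$

and we write $V_k(\varphi)$ for $V_k(K)$. With the $C^r$ norm, $\mathcal K_r$ is an open subset of a Banach space. A property is *typical* if it holds on a countable intersection of dense open sets.

The standard way to prove that a network has finite VC dimension is to show that it is definable in an o-minimal structure; see Laskowski [13], Macintyre and Sontag [15], Karpinski and Macintyre [9], and Kratsios *et al.* [11]. Le Gal [14] proved that a typical $C^\infty$ function, restricted to a compact interval, generates such a structure. In the opposite direction, Hieronymi and Walsberg [7, Theorem C] obtained the following: if *all* families definable in $(\mathbb R,<,+,\varphi)$ have finite VC dimension and $\varphi$ is continuous, then for each $m$, $\varphi$ is $C^m$ on a dense open set. These results treat all network sizes at once. They do not say what finiteness of a single $V_k$ implies, and they cannot establish finiteness for a typical $C^r$ profile, which is not $C^{r+1}$ on any interval.

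In Section II we show that every bounded kernel with $V_k(K)<\infty$ has $k-1$ derivatives in the sense of Lusin (Theorem 1). In Section III we prove that $V_k$ is finite on a dense open subset of $\mathcal K_r$ when $r\ge3k-1$ (Theorem 2). In Section IV we show that this threshold is exact, and that somewhat below it infinite VC dimension is typical (Theorem 3). For example, the two-node phenomenon of [12] is typical among $C^3$ profiles and nowhere dense among $C^5$ profiles. Appendix A lists the published results we use, and Appendix B proves the main algebraic lemma.

## II. Necessary Smoothness

We write $\lambda$ for Lebesgue measure and $\Delta_hK(x)=K(x+h)-K(x)$.

*Theorem 1:* Let $K:\mathbb R^d\to\mathbb R$ be bounded and Borel measurable, and suppose that $V_k(K)<\infty$. Then for every $\epsilon>0$ there is a $G\in C^{k-1}(\mathbb R^d)$ with $\lambda\{K\ne G\}<\epsilon$.

We first show that finite VC dimension rules out rapid oscillation. Covering numbers have been used to study translates of sets of finite VC dimension, for example by Sisask [18]. Here dilations are also needed, since translates alone allow periodic sets of any period.

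*Lemma 1:* Let $S:\mathbb R\to\{-1,1\}$ be measurable, and suppose that the functions $x\mapsto S(ax+b)$, $a>0$, $b\in\mathbb R$, form a class of VC dimension at most $V$. Put $\gamma=1/(2V+4)$. Then for $0<h<1$

$$\omega:=\lambda\{u\in[0,1]:S(u+h)\ne S(u)\}\le Ch^{\gamma}$$

where $C$ depends only on $V$.

*Proof:* Let $D(u)=S(u)-S(u+h)$. The integral of $D$ over any interval is at most $2h$ in absolute value, and $SD$ is twice the indicator of $\{D\ne0\}$. For $(a,b)\in R=[1,2]\times[0,1]$ the interval $[b-a,b+a]$ contains $[0,1]$, so

$$\int_{-1}^1S(ax+b)D(ax+b)\,dx\ge\omega .$$

By Lemma 7 in Appendix A, there are at most $C\epsilon^{-V}$ functions $T$ with values $\pm1$ such that each $S(ax+b)$ is within $\epsilon$ of one of them in $L_1[-1,1]$. With $Z_T(a,b)=\int_{-1}^1T(x)D(ax+b)\,dx$, we obtain

$$\omega\le2\epsilon+\Big(\sum_TZ_T(a,b)^2\Big)^{1/2}\quad\text{on }R. \tag{3}$$

For $x\ne x'$, the substitution $u=ax+b$, $u'=ax'+b$ maps $R$ onto a parallelogram. Integrating first in $u'$ gives

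$$\Big|\int_RD(ax+b)D(ax'+b)\,da\,db\Big|\le\min\Big\{4,\frac{8h}{|x-x'|}\Big\}\le\sqrt{\frac{32h}{|x-x'|}}.$$

Hence $\int_RZ_T^2\le C\sqrt h$. Averaging (3) over $R$ yields $\omega\le2\epsilon+C\epsilon^{-V/2}h^{1/4}$. Take $\epsilon=h^\gamma$. □

*Proof of Theorem 1:* Assume $|K|\le1$. By a partition of unity it suffices to find $G$ on a ball $\Omega$. Constants may depend on $k$, $d$, $V_k(K)$, and $\Omega$. The class (1) is invariant under translations and dilations. Applying Lemma 1 on the lines parallel to $h$, we get for every net $f$ and all small $h\in\mathbb R^d$

$$\lambda\{x\in\Omega:\text{exactly one of }f(x),f(x+h)\text{ is positive}\}\le C|h|^\gamma. \tag{4}$$

*Bounding the Differences:* Put $u_h=\Delta_h^{k-1}K$ and $\eta=|h|^{\gamma/2}$. For every real $t$, the function $u_h-t$ is a $k$-node net. The levels $\pm|h|^k(1+\eta)^j$, $j\ge0$, cut $[-2^k,2^k]$ into at most $C\eta^{-1}\log(1/|h|)$ intervals. Apply (4), on a slightly larger ball, to each level. For $x\in\Omega$ outside a set of measure $C|h|^{\gamma/3}$, the values $u_h(x+ih)$, $0\le i\le k$, then lie in the same interval. Writing $v_h=2+|u_h|/|h|^{k-1}$, we have for these $x$

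$$|u_h(x+ih)-u_h(x)|\le\eta|u_h(x)|+2|h|^k\le\eta|h|^{k-1}v_h(x). \tag{5}$$

Since $u_{2h}(x)=\sum_{i}\binom{k-1}{i}u_h(x+ih)$, it follows that

$$v_{2h}(x)\ge(1-|h|^{\gamma/2})\,v_h(x).$$

Let $\tau=\gamma/(4k)$, and iterate this inequality until the step $H=2^jh$ first satisfies $|H|\ge|h|^\tau$. For small $h$ the product of the factors exceeds $1/2$. Thus, outside a set of measure $C|h|^{\tau\gamma/3}$,

$$v_h(x)\le2v_H(x)\le C|H|^{-(k-1)}\le C|h|^{-\gamma/4}.$$

For such $x$, (5) gives $|\Delta_h^kK(x)|\le C|h|^s$ with $s=k-1+\gamma/4$. Everywhere else $|\Delta_h^kK|\le2^k$. With $p=\tau\gamma/(3s)<1$ we conclude that

$$\int_\Omega|\Delta_h^kK(x)|^p\,dx\le C|h|^{sp}. \tag{6}$$

*Constructing the Smooth Function:* Let $Q_{x,j}$ be the cube with center $x$ and side $2^{-j}$. Let $P_{x,j}$ minimize the mean of $|K-P|^p$ over $Q_{x,j}$ among polynomials of degree less than $k$, and denote the minimum by $e_j(x)$. Lemma 8 and (6), on a larger ball, give $\int_\Omega e_j\le C2^{-jsp}$.

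Fix $s'\in(k-1,s)$. Then $\sum_j2^{js'p}e_j(x)<\infty$ for almost all $x\in\Omega$. Choose a compact set $F\subset\Omega$ of Lebesgue points of $K$ on which this sum is bounded, with $\lambda(\Omega\setminus F)<\epsilon$.

On polynomials of degree less than $k$, the $L_p$ quasinorm on the unit cube is equivalent to any norm. By scaling, for $x\in F$ and $|\alpha|\le k-1$,

$$|D^\alpha(P_{x,j+1}-P_{x,j})|\le C'2^{-j(s'-|\alpha|)}\quad\text{on }Q_{x,j}. \tag{7}$$

Summing (7) at the point $x$ shows that $P_{x,j}$ converges to a polynomial $P_x$, and that $P_x-P_{x,j}$ satisfies a bound of the same form. Also $P_x(x)=K(x)$, since $x$ is a Lebesgue point.

If $x,x'\in F$ and $2^{-j-3}<\|x-x'\|_\infty\le2^{-j-2}$, then $Q_{x',j+1}\subset Q_{x,j}$. Comparing $P_{x,j}$ with $P_{x',j+1}$ in the same way gives

$$|D^\alpha(P_x-P_{x'})(x')|\le C''|x-x'|^{s'-|\alpha|}.$$

Lemma 9 now provides $G\in C^{k-1}$ equal to $K$ on $F$. □

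## III. Sufficient Smoothness

From now on $d=1$ and the kernel has the form (2).

*Theorem 2:* If $r\ge3k-1$, then $V_k$ is finite and locally bounded on a dense open subset of $\mathcal K_r$.

The number $3k-1$ has a simple origin. Apart from $w_0$, and after normalizing the scales of $x$ and $f$, a net has $3k-2$ parameters. One therefore expects that $3k-1$ of its derivatives cannot vanish at one point. The difficulty is that the parameter space is not compact. Nodes may coalesce while their weights diverge, and their widths may have different orders of magnitude. Moreover, mirror-image nodes cancel every second derivative automatically.

Put $\rho=3k-2$. The following condition is a finite-order version of the transcendence condition of Le Gal [14].

*Definition 1:* A function $\psi\in C^\rho[0,1]$ is *generic* if, for all $s\le k$ and all distinct $B_1,\dots,B_s\in[0,1]$, the numbers $B_i$ and $\psi^{(j)}(B_i)$, $1\le i\le s$, $0\le j\le\rho$, have transcendence degree at least $s(\rho+1)$ over $\mathbb Q$.

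*Lemma 2:* If $\psi\in C^{\rho+1}[0,1]$, then $\psi+P$ is generic for almost every polynomial $P$ of degree less than $k(\rho+1)$.

*Proof:* Extend $\psi$ to $\mathbb R$ and fix $s$. The points of $\mathbb R^{s+s(\rho+1)}$ that violate the condition lie in countably many algebraic sets of codimension greater than $s$, and hence in countably many submanifolds of such codimension. By Hermite interpolation, the map

$$(B_1,\dots,B_s,P)\mapsto\big(B_i,(\psi+P)^{(j)}(B_i)\big)_{i,j}$$

is a $C^1$ submersion where the $B_i$ are distinct. The preimages of the submanifolds thus have smaller dimension than the space of polynomials $P$, and their projections to that space are null sets. □

Next we describe the limits of coalescing nodes. A node $\psi(ax+b)$ is identified with the point $(a,b)$, and $a$ is called its *slope*.

*Definition 2:* A *local functional* $\ell$ at $(A,B)$ is a finite linear combination of the derivatives $\partial_a^i\partial_b^l$, $i,l\ge0$, evaluated at $(A,B)$. For a polynomial $P$, put $(P\ell)(u)=\ell(Pu)$. The *length* of $\ell$ is the dimension of the space of all $P\ell$, or equivalently the codimension of the ideal $I(\ell)=\{P:P\ell=0\}$. A *functional* is a sum of local functionals at finitely many distinct points, and its length is the sum of their lengths.

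The order of a nonzero local functional is smaller than its length, since multiplication by $a-A$ or $b-B$ can lower the order one step at a time.

*Lemma 3:* Let $\mu_\nu$ be a nonzero linear combination of evaluations at $q$ distinct points, each of which converges as $\nu\to\infty$. Let $e+1$ be the largest number of points with a common limit. Along a subsequence, there are $\lambda_\nu>0$ and a nonzero functional $\ell$ such that

$$\lambda_\nu\mu_\nu(u_\nu)\to\ell(u)$$

whenever $u_\nu\to u$ in $C^e$ near the limit points. The functional $\ell$ has length at most $q$ and order at most $e$, and it is supported on at most $q-e$ of the limit points.

*Proof:* There are at most $q-e$ limit points. For each limit point $\zeta$, let $\mu_{\nu,\zeta}$ be the part of $\mu_\nu$ carried by the $q_\zeta$ points tending to $\zeta$. Polynomials of degree less than $q_\zeta$ interpolate arbitrary values at $q_\zeta$ points. We can therefore choose $\lambda_\nu$ and a subsequence so that the restrictions of the $\lambda_\nu\mu_{\nu,\zeta}$ to these polynomial spaces converge, with at least one nonzero limit.

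Replacing $u_\nu$ by its Kergin interpolant (Lemma 10) does not change $\mu_{\nu,\zeta}(u_\nu)$, and the interpolant converges to the Taylor polynomial of $u$ at $\zeta$. This proves convergence to a local functional $\ell_\zeta$ of order less than $q_\zeta$. The bilinear form $(P,P')\mapsto\mu_{\nu,\zeta}(PP')$ has rank at most $q_\zeta$. So does its limit, whose rank is the length of $\ell_\zeta$. □

The next lemma is the rigorous form of the parameter count. It is proved in Appendix B.

*Lemma 4:* Let $\psi$ be generic. Let $\ell\neq0$ be a real functional of length $\kappa$ and order at most $e$, supported on exactly $s\le k$ points $(A,B)$, all with $A\ne0$ and $B\in[0,1]$. If $J$ is a set of $2\kappa+s-1$ consecutive integers in $[0,\rho-e]$, then

$$\ell\big(a^j\psi^{(j)}(b)\big)\ne0\quad\text{for some }j\in J.$$

We extend functions in $C^\rho[0,1]$ to $\mathbb R$ by their Taylor polynomials at the endpoints. Convergence in $C^j$ is understood locally on $\mathbb R$.

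*Lemma 5:* Let $\psi_\nu\to\psi$ in $C^\rho$, with $\psi$ generic. Let $1\le q\le k$ and

$$F_\nu(x)=\sum_{i=1}^qw_{i\nu}\psi_\nu(a_{i\nu}x+b_{i\nu}) \tag{8}$$

where the nodes are distinct, $w_{i\nu}a_{i\nu}\ne0$, $b_{i\nu}\in[0,1]$, and $\max_i|a_{i\nu}|=1$. Along a subsequence, there are $\lambda_\nu>0$ and $0\le e\le q-1$ such that $\lambda_\nu F_\nu$ converges in $C^{\rho-e}$ to a function $F$ with

$$F^{(j)}(0)\ne0\quad\text{for some }j\le3q-2-e.$$

*Proof:* We use induction on $q$ and pass to subsequences freely. Assume that all nodes converge. Write $F_\nu=F_{1\nu}+F_{2\nu}$, where $F_{2\nu}$ contains the $q_2$ nodes whose slopes tend to zero and $F_{1\nu}$ contains the other $q_1\ge1$ nodes.

*Slopes Not Tending to Zero:* Apply Lemma 3 to the functions $a^j\psi_\nu^{(j)}(ax_\nu+b)$, where $x_\nu\to x$. We obtain $e_1\le q_1-1$, a functional $\ell$, and $\lambda_{1\nu}>0$ such that

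$$\lambda_{1\nu}F_{1\nu}(x)\to F_1(x)=\ell(\psi(ax+b))\quad\text{in }C^{\rho-e_1}.$$

Here $F_1^{(j)}(0)=\ell(a^j\psi^{(j)}(b))$ and $2\kappa+s-1\le3q_1-1-e_1$. By Lemma 4, among any $3q_1-1-e_1$ consecutive derivatives of $F_1$ at zero, of orders at most $\rho-e_1$, one is nonzero. If $q_2=0$, this finishes the proof.

*Slopes Tending to Zero:* Suppose $q_2\ge1$, and write $F_{2\nu}(x)=G_\nu(\eta_\nu x)$, where $\eta_\nu\to0$ is the largest absolute slope. By induction, some multiples $\theta_\nu G_\nu$ converge in $C^{\rho-e_2}$, where $e_2\le q_2-1$, and the limit has a nonzero derivative at zero of order $j_*\le3q_2-2-e_2$. Divide $\theta_\nu F_{2\nu}$ by

$$\max_{j\le j_*}\eta_\nu^j|\theta_\nu G_\nu^{(j)}(0)|\ge c\,\eta_\nu^{j_*},\qquad c>0.$$

After this division, the derivatives of orders $j_*+1,\dots,\rho-e_2$ tend to zero and the derivative of order $j_*$ tends to a constant. The derivatives at zero of orders up to $j_*$ converge, and not all of their limits vanish. Thus some multiples $\lambda_{2\nu}F_{2\nu}$ converge in $C^{\rho-e_2}$ to a nonzero polynomial $P$ of degree at most $3q_2-2-e_2$.

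*Combining the Two Parts:* Take $\lambda_\nu=\min\{\lambda_{1\nu},\lambda_{2\nu}\}$ and $e=\max\{e_1,e_2\}$. The limit is $F=\alpha F_1+\beta P$ with $\max\{\alpha,\beta\}=1$. If $\alpha=0$, the bound on the degree of $P$ suffices. Otherwise, consider the $3q_1-1-e_1$ derivatives of orders

$$3q_2-1-e_2,\ \dots,\ 3q-3-e_1-e_2 .$$

All of them vanish for $P$, and one of them is nonzero at zero for $F_1$. □

*Proof of Theorem 2:* By polynomial approximation and Lemma 2, the profiles $\varphi$ with generic derivative are dense in $\mathcal K_r$. Fix one of them. We claim that there is a number $N$ such that, for all $\tilde\varphi$ in some neighborhood of $\varphi$, every sum

$$\sum_{i=1}^qw_i\tilde\varphi'(a_ix+b_i),\qquad 1\le q\le k \tag{9}$$

with distinct nodes and $w_ia_i\ne0$ has at most $N$ zeros on the interval where all its arguments lie in $[0,1]$.

Otherwise there are $\varphi_\nu\to\varphi$ and corresponding sums $F_\nu$ with at least $\nu$ zeros. We may assume that $q$ is fixed. Rescale $x$ so that $\max_i|a_{i\nu}|=1$. The interval then has length at most one, so some $\rho+1$ zeros lie in a subinterval whose length tends to zero. Translate one of them to the origin.

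Lemma 5 now applies. By Rolle's theorem, each $F_\nu^{(j)}$, $j\le\rho$, has a zero tending to the origin. Hence $F^{(j)}(0)=0$ for all $j\le\rho-e$. This contradicts Lemma 5 and proves the claim.

Finally, consider a net (1) with profile $\tilde\varphi$. The points $c_i$ and $c_i\pm1/A_i$ cut the line into at most $3k+1$ intervals. On each of them, after equal nodes are merged, $f'$ either vanishes or has the form (9). So $f$ has at most $(3k+1)(N+1)$ intervals of monotonicity. The length of an alternating labeling realized by $f$ is therefore bounded, and so is $V_k(\tilde\varphi)$. □

*Remark:* For $r\ge3k$, Lemma 2 gives a measure-theoretic version. For *every* $\varphi\in\mathcal K_r$ and almost every small polynomial $P$ of degree less than $k(3k-1)$, the profile $\varphi(t)+\int_1^tP$ has finite $V_k$.

## IV. Sharpness

*Theorem 3:* Let $k\ge2$.

1) If $r\le3k-2$, there is a nonempty open subset of $\mathcal K_r$ in which $V_k=\infty$ is typical.
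2) If $r\le\lfloor5k/2\rfloor-2$, then $V_k=\infty$ is typical in all of $\mathcal K_r$.
3) If $k$ is a power of two, the conclusion of 2) holds for all $r\le3k-3$.

Together with Theorem 2 and Baire's theorem, part 1) shows that finiteness of $V_k$ is typical in $\mathcal K_r$ exactly when $r\ge3k-1$. By restriction to a line, Theorem 3 also holds for the radial kernels $\varphi(\min\{\|x\|,1\})$ in any dimension.

Let $\mathcal U_N$ be the set of profiles for which $k$-node nets realize all strict sign patterns on some set of $N$ points. It is open, and $V_k=\infty$ on $\bigcap_N\mathcal U_N$. So it suffices to prove that each $\mathcal U_N$ is dense in the set under consideration. As in [12] and [15], we expose an oscillation by cancellation.

Call a functional *attainable* if it is the limit, on smooth functions, of combinations of evaluations at $k$ points that converge to points $(A,B)$ with $A\ne0$ and $0<B<1$.

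*Lemma 6:* Let $\varphi\in\mathcal K_r$ be infinitely differentiable, and let $\ell$ be attainable. Suppose that some point $(A,B)$ of its support shares its second coordinate with no other, and that the local functional there has order $e\le r$ and contains the term $\partial_b^e$. If

$$\ell\big(a^j\varphi^{(j)}(b)\big)=0,\qquad1\le j\le r-e \tag{10}$$

then $\varphi$ lies in the $C^r$ closure of every $\mathcal U_N$.

*Proof:* Choose a smooth, compactly supported $\chi$ such that the values $\chi^{(e)}(j)$, $1\le j\le N2^N$, list all words in $\{-1,1\}^N$ one after another. Put

$$\varphi_\delta(t)=\varphi(t)+\delta^{r+1/2}\chi\Big(\frac{t-B}{A\delta}\Big).$$

Then $\varphi_\delta\to\varphi$ in $\mathcal K_r$ as $\delta\to0$. Let $F(x)=\ell(\varphi(ax+b))$ and $F_\delta(x)=\ell(\varphi_\delta(ax+b))$. By (10), $F(x)-F(0)=O(|x|^{r-e+1})$.

At $x=j\delta$ and for small $\delta$, the perturbation affects only the local functional at $(A,B)$. Its term $\partial_a^i\partial_b^l$ contributes $O(\delta^{r+1/2-l})$. Hence, for some $c\ne0$,

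$$F_\delta(j\delta)-F(0)=c\,\delta^{r-e+1/2}\chi^{(e)}(j)+O(\delta^{r-e+1}).$$

For small $\delta$ these numbers have the signs of $c\chi^{(e)}(j)$. Since $\ell$ is attainable, some $k$-node net with profile $\varphi_\delta$ has the same signs at these points. Its translates by multiples of $N\delta$ realize all strict sign patterns on $\{\delta,\dots,N\delta\}$. □

*Proof of Theorem 3:*

*Part 1):* Define the polynomials

$$g_i(x)=x^{3i-1}+x^{3i}+\epsilon x\quad(i<k),\qquad g_k(x)=x^{3k-1}-\sum_{i<k}g_i(x).$$

For $\epsilon=0$, the span of all $g_i$, $xg_i'$, and $g_i'$ contains $x,x^2,\dots,x^{3k-2}$. Indeed, each $i<k$ supplies $x^{3i-2},x^{3i-1},x^{3i}$, and $\sum_ig_i'$ supplies $x^{3k-2}$. So their Taylor coefficients of orders $1,\dots,r$ span $\mathbb R^r$. Fix a small $\epsilon>0$ for which this remains true.

Let $w_i=-1$ for $i<k$, let $w_k=1$ and $a_i=1$, and take distinct $b_i\in(0,1)$. Since $g_i'(0)/w_i<0$, there is a smooth profile $\varphi_0$ with $\varphi_0'(b_i+x)=g_i'(x)/w_i$ for $x$ near zero. Consider the map

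$$\Phi_\varphi(w,a,b)=\Big(\sum_{i=1}^kw_ia_i^j\varphi^{(j)}(b_i)\Big)_{j=1}^r.$$

At the chosen parameters $\Phi_{\varphi_0}$ vanishes, and its derivative is surjective by the spanning property. Restrict it to a small $r$-dimensional ball that it maps diffeomorphically onto a neighborhood of zero.

If $\varphi$ is $C^r$ close to $\varphi_0$, then $\Phi_\varphi$ is continuous and uniformly close to $\Phi_{\varphi_0}$. By Brouwer's theorem it has a zero in the ball. Lemma 6, with $e=0$, therefore applies to every smooth $\varphi$ in a neighborhood of $\varphi_0$.

For the remaining parts put $B=1/2$ and $y_j=\varphi^{(j)}(B)$. The smooth profiles for which $y_1,\dots,y_{3k}$ are algebraically independent are dense in every $\mathcal K_r$. Fix one. It suffices to verify the hypothesis of Lemma 6 for the largest $r$ allowed.

*Part 2):* Put $p=\lfloor k/2\rfloor$ and $m=k-1+p$, so that $r=m+k-1$. Define

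$$a(t)=1+\sum_{i=k-p}^{k-1}\gamma_it^i,\qquad \ell(u)=\Big(\partial_t^{k-1}+\sum_{l=0}^{k-2}\alpha_l\partial_t^l\Big)u(a(t),B+t)\Big|_{t=0}.$$

Finite differences at $k$ values of $t$ show that $\ell$ is attainable. It has order $k-1$ and contains $\partial_b^{k-1}$. Since $(a(t)-1)^2=O(t^k)$,

$$\ell(\varphi(ax+b))=\varphi^{(k-1)}(B+x)+\sum_{l=0}^{k-2}\alpha_l\varphi^{(l)}(B+x)+x\sum_{l=0}^{p-1}\beta_l\varphi^{(l+1)}(B+x).$$

For fixed $\alpha$, the vector $\beta$ is an invertible triangular linear function of $\gamma$, so it may be prescribed freely. Condition (10) becomes the square linear system

$$y_{j+k-1}+\sum_{l=0}^{k-2}\alpha_ly_{j+l}+j\sum_{l=0}^{p-1}\beta_ly_{j+l}=0,\qquad1\le j\le m.$$

Its determinant is a polynomial in the $y_j$ with integer coefficients, and we only need to show that this polynomial is nonzero. Substitute $y_j=\sum_{i=1}^pi^j+\epsilon\sum_{i=p+1}^{k-1}i^j$ with $\epsilon\ne0$. The first $k-1$ columns then span the sequences $(i^j)_j$, $i\le k-1$. As $\epsilon\to0$, the other columns tend to a basis of the span of $(j\,i^j)_j$, $i\le p$. These $m$ sequences are independent on $1\le j\le m$ by Lemma 11, so the determinant is nonzero for small $\epsilon$.

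*Part 3):* Apply Lemma 13 to the map $(a,b)\mapsto(a^j\varphi^{(j)}(b))_{j=1}^{2k-2}$ on discs shrinking to $(1,B)$. By Lemma 3 we obtain a nonzero attainable local functional $\ell$, of length $\kappa\le k$, that satisfies the equations (10) for $1\le j\le2k-2$. It remains to show that $\ell$ contains $\partial_b^{k-1}$.

We use Facts 1 and 2 of Appendix B. Let $\tau$ be the transcendence degree of the field of definition of $I(\ell)$. Let $\sigma$ be the number of zeros of the leading coefficient of $\ell$ in $\{1,\dots,2k-2\}$. The coefficients of $\ell$ have transcendence degree at most $\tau+\kappa-\sigma$. Over the field they generate, $y_1,\dots,y_{3k}$ satisfy at least $2k-2-\sigma$ independent linear equations.

After multiplying $\ell$ by a suitable constant, we may assume that one of its coefficients is transcendental over $\mathbb Q(y_1,\dots,y_{3k})$. Therefore

$$3k+1\le(\tau+\kappa-\sigma)+3k-(2k-2-\sigma)$$

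that is, $\tau+\kappa\ge2k-1$. By Lemma 12, $\tau\le\kappa-1$, so $\kappa=k$ and $\tau=k-1$. The variety in Lemma 12 is irreducible, so $I(\ell)$ lies in no proper subvariety defined over $\mathbb Q$. The ideals containing $(b-B)^{k-1}$ form such a subvariety. Hence $(b-B)^{k-1}\ell\ne0$. Since $\ell$ has order at most $k-1$, it contains $\partial_b^{k-1}$. □

*Corollary 1:* For every $k\ge1$ there is a continuous, symmetric, unimodal kernel on the line with $V_k<\infty$ and $V_{k+1}=\infty$.

*Proof:* Take $r=3k+1$. Intersect the dense open set of Theorem 2 with the typical profiles given by part 1) of Theorem 3 for $k+1$ nodes. □

*Remark:* A typical continuous function is nowhere approximately differentiable [8]. Consequently, a typical profile in $\mathcal K_r$ agrees with no $C^{r+1}$ function on a set of positive measure. Theorem 2 thus shows that the order $k-1$ in Theorem 1 cannot be replaced by $3k$. It also provides kernels with finite $V_k$ whose profiles are not definable in any o-minimal structure, even on a subinterval.

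## V. Conclusions

Distribution-free learning with $k$ RBF nodes requires a number of derivatives proportional to $k$, for every bounded kernel and in every dimension. On the line, $3k-1$ is exactly the smoothness at which finite VC dimension becomes typical. A single additional node can destroy all distribution-free bounds, so no test of networks of bounded size identifies the kernels that are good for every $k$.

These results do not characterize the individual good kernels, and Theorem 2 gives no numerical bound on $V_k$. The analog of the threshold $3k-1$ in higher dimensions remains open. We also do not know the largest $r$ for which $V_k=\infty$ is typical in all of $\mathcal K_r$. It lies between $\lfloor5k/2\rfloor-2$ and $3k-2$, and it is $3k-3$ or $3k-2$ when $k\ge2$ is a power of two.

## Appendix A
## Review of Some Results on Covering, Interpolation, and Ideals

*Lemma 7 [6]:* A class of measurable $\pm1$-valued functions of VC dimension at most $V$ has, for every probability measure and $0<\epsilon\le1$, an $\epsilon$-cover in $L_1$ by at most $C_V\epsilon^{-V}$ of its members.

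*Lemma 8 (Whitney's inequality; see [4]):* Let $0<p<\infty$, let $Q\subset\mathbb R^d$ be a cube, and let $K$ be bounded and measurable. With $C$ depending only on $p$, $k$, and $d$,

$$\min_{\deg P<k}\int_Q|K-P|^p\le\frac{C}{\lambda(Q)}\int_{|h|\le\operatorname{diam}Q}\int_Q|\Delta_h^kK(x)|^p\,dx\,dh.$$

*Lemma 9 [19]:* Let $F\subset\mathbb R^d$ be compact, and let $P_x$, $x\in F$, be polynomials of degree at most $m$. Suppose that for $|\alpha|\le m$ we have $D^\alpha(P_x-P_{x'})(x')=o(|x-x'|^{m-|\alpha|})$, uniformly as $|x-x'|\to0$. Then some $G\in C^m(\mathbb R^d)$ satisfies $G(x)=P_x(x)$ on $F$.

*Lemma 10 [10], [16]:* Let $\zeta_0,\dots,\zeta_m\in\mathbb R^2$, and let $u$ be $C^m$ near their convex hull. Let $\Sigma_j$ be the simplex of barycentric coordinates $(t_0,\dots,t_j)$, with total mass $1/j!$. Then the polynomial

$$\zeta\mapsto\sum_{j=0}^m\int_{\Sigma_j}D^ju(t_0\zeta_0+\dots+t_j\zeta_j)(\zeta-\zeta_0,\dots,\zeta-\zeta_{j-1})\,dt$$

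agrees with $u$ at every $\zeta_i$. It depends continuously on the points and on $u\in C^m$, and it is the Taylor polynomial when the points coincide.

*Lemma 11 [17, Part V, Problem 75]:* Let $E(t)=\sum_AP_A(t)A^t$ be a finite sum with distinct $A>0$ and nonzero polynomials $P_A$, and put $D=\sum_A(\deg P_A+1)$. Then $E$ has at most $D-1$ real zeros.

Complex coefficients are allowed here, by taking real or imaginary parts. The shifts $E(t+i)$, $i=0,1,\dots$, span the $D$-dimensional space of all such sums with the same bases and no larger degrees. By Lemma 11, evaluations at up to $D$ distinct points are independent on that space.

*Lemma 12 [1]:* The ideals of codimension $\kappa$ in $\mathbb C[a,b]$ that contain $(a,b)^\kappa$ form an irreducible variety of dimension $\kappa-1$.

This is a subvariety of a Grassmannian, defined over $\mathbb Q$. The *field of definition* of such an ideal is generated by the ratios of its Plücker coordinates, and so has transcendence degree at most $\kappa-1$. For an ideal at $(A,B)$ we use the coordinates $a-A$ and $b-B$.

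*Lemma 13 [3]:* If $k\ge2$ is a power of two, every continuous map from an open disc to $\mathbb R^{2k-2}$ takes some $k$ distinct points to linearly dependent vectors.

## Appendix B
## Proof of Lemma 4

The use of Lemma 12 to count limits of dependent configurations follows Buczyński *et al.* [2]. Our equations, however, involve overlapping derivatives of one function and need not be independent. We must show that every loss of rank is matched by a loss of parameters.

*Functionals Over One Base Point:* First let $\ell\ne0$ be a functional of length $\kappa$ whose support points have the same second coordinate $B$ and real nonzero slopes. Put $E_l(j)=\ell(a^j(b-B)^l)/l!$. Then

$$\ell\big(a^j\psi^{(j)}(b)\big)=\sum_lE_l(j)\,\psi^{(j+l)}(B).$$

Let $M(\ell)$ be the matrix with entry $E_l(j)$ in row $j\in J$ and column $j+l$. Its *corank* is $|J|$ minus its rank.

Let $L$ be the highest power of $\partial_b$ occurring in $\ell$. We call $E=E_L$ the *leading coefficient*. It has the form $E(j)=\sum_AP_A(j)A^j$, where $A$ runs over some of the slopes and $P_A\ne0$. Put $D=\sum_A(\deg P_A+1)$.

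Multiply the local functional at $(A,B)$ by $(a-A)^i(b-B)^l$, for $i\le\deg P_A$ and $l\le L$. The results have distinct leading terms in the lexicographic order with $\partial_b$ first. Hence

$$(L+1)D\le\kappa. \tag{11}$$

*Fact 1:* The corank of $M(\ell)$ is at most the number of zeros of $E$ in $J$. In particular, it is at most $D-1$ if all slopes have the same sign. This also holds for complex coefficients.

Indeed, the rows with $E(j)\ne0$ end in distinct columns. The second statement follows from Lemma 11.

Let $\mathbb F$ be the field generated by the slopes and by the fields of definition of the local ideals. By Lemma 12 its transcendence degree is at most $\kappa$. The functional $\ell$ belongs to the $\kappa$-dimensional space $U$ of complex functionals whose local parts annihilate these ideals, and $U$ is defined over $\mathbb F$. Thus, if $t(\ell)$ denotes the transcendence degree over $\mathbb Q$ of the slopes and coefficients of $\ell$,

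$$t(\ell)\le2\kappa. \tag{12}$$

*Fact 2:* Suppose that all slopes have the same sign and $E$ has $\sigma$ integer zeros, or that $E$ has $\sigma$ zeros in a parity class on which it does not vanish identically. Then $\sigma\le D-1$, and the coefficients of $\ell$ have transcendence degree at most $\kappa-\sigma$ over $\mathbb F$. In particular, $t(\ell)\le2\kappa-\sigma$.

In both cases $E$ reduces to a sum with positive bases, so Lemma 11 applies. The functionals $a^i\ell\in U$ have leading coefficients $E(j+i)$; in the second case we use only even $i$. By the observation after Lemma 11, the $\sigma$ linear conditions $\ell'(a^j(b-B)^L)=0$ on $\ell'\in U$ are independent. They are defined over $\mathbb F$ and are satisfied by $\ell$, which proves Fact 2.

*A Lower Bound From Genericity:* Now let $\ell$ be as in Lemma 4, and suppose that all $m=2\kappa+s-1$ expressions vanish. Write $\ell=\sum_B\ell_B$ according to the second coordinate. Let $\ell_B$ have length $\kappa_B$ and $s_B$ support points, and put $t_B=t(\ell_B)$.

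Let $z$ be the corank of the matrix obtained by placing the $M(\ell_B)$ side by side. Each $M(\ell_B)$ has corank at least $z$. Let $y$ be the vector of all $\psi^{(j)}(B)$, $0\le j\le\rho$, and let $N$ be its number of entries.

Replace $\ell$ by $u\mapsto\alpha\ell(u(\beta a,b))$, where $\alpha,\beta>0$ are algebraically independent over all numbers introduced so far. This preserves the equations, the lengths, and $z$. By genericity, the base points, $y$, and the new slopes and coefficients together have transcendence degree at least $N+2$.

On the other hand, $y$ satisfies $m-z$ independent linear equations over the field of slopes and coefficients. So the same transcendence degree is at most $\sum_B(t_B+1)+N-(m-z)$. It follows that

$$z+\sum_B(t_B+1)\ge2\kappa+s+1. \tag{13}$$

By (12), $t_B+1\le2\kappa_B+s_B$ for every $B$. We therefore contradict (13) if we find one $B$ with

$$z+t_B+1\le2\kappa_B+s_B. \tag{14}$$

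Split $\ell_B=\ell_B^++\ell_B^-$ according to the sign of the slope. Denote the lengths of the two parts by $\kappa_B^\pm$ and their numbers of support points by $s_B^\pm$.

*Case 1: $z\le\max\{\kappa_B^+,\kappa_B^-\}$ for Some $B$.* Say $z\le\kappa_B^+$. In the space $U$ belonging to $\ell_B$, the functionals of corank at least $z$ form an algebraic cone $W$, defined over $\mathbb F$.

The part of $U$ with positive slopes has a $z$-dimensional complex subspace $U'$ invariant under multiplication by $a$. For a nonzero element of $U'$, the shifts of the leading coefficient span at most $z$ dimensions. So its $D$ is at most $z$, and its corank is less than $z$ by Fact 1. Thus $W\cap U'=\{0\}$, and $\dim W\le\kappa_B-z$. Since $\ell_B\in W$, we get $t_B\le2\kappa_B-z$, which gives (14).

*Reduction When Case 1 Fails:* From now on $z>\kappa_B^\pm$ for every $B$. We show that each half of $\ell_B$ is determined, up to finitely many choices, by its slopes and the other half.

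Let $X$ be the complex space of functionals at the support points of $\ell_B^+$ whose order at each point is less than the local length of $\ell_B^+$ there. Every nonzero element of $X$ has $D\le\kappa_B^+$, and hence corank less than $z$. The algebraic set

$$\{\ell'\in X:\ M(\ell'+\ell_B^-)\text{ has corank at least }z\}$$

is therefore bounded, since a normalized limit of an unbounded sequence in it would be a nonzero element of $X$ of corank at least $z$. A bounded complex algebraic set is finite. This set contains $\ell_B^+$, so the coefficients of $\ell_B^+$ are algebraic over the field generated by all slopes of $\ell_B$ and the coefficients of $\ell_B^-$. By symmetry,

$$t_B\le s_B^++t(\ell_B^-),\qquad t_B\le s_B^-+t(\ell_B^+). \tag{15}$$

Averaging these inequalities and using (12), we obtain

$$t_B\le\kappa_B+s_B/2. \tag{16}$$

*Case 2: For Some $B$, the Leading Coefficient Vanishes Identically on Neither Parity Class.* Let it have $\sigma_0$ even and $\sigma_1$ odd zeros in $J$. Then $z\le\sigma_0+\sigma_1$ and $\sigma_0,\sigma_1\le D-1$.

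If $L\ge1$, then (11) gives $z\le\kappa_B-2$, and (14) follows from (16).

If $L=0$, each local ideal is generated by $b-B$ and a power of $a-A$. The field $\mathbb F$ is then generated by the slopes alone, and Fact 2 gives $t_B\le s_B+\kappa_B-\sigma_0$. Since $\sigma_1\le\kappa_B-1$, we again obtain (14).

*Case 3: For Every $B$, the Leading Coefficient Vanishes Identically on One Parity Class.* Write it as $E=E^++E^-$ according to the sign of the slope. By Lemma 11, $E^-(j)=\pm(-1)^jE^+(j)$ for all $j$, with a fixed sign. Thus $E^+$ and $E^-$ are nonzero, and they are the leading coefficients of $\ell_B^+$ and $\ell_B^-$. Also, two slopes over $B$ are negatives of each other, so both inequalities in (15) improve by one.

On the other parity class we have $E=2E^+=2E^-$. Let $\sigma_B$ be the number of zeros of $E$ in that part of $J$. Fact 2 gives $t(\ell_B^\pm)\le2\kappa_B^\pm-\sigma_B$. Averaging the improved inequalities (15), we get

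$$t_B+1\le\kappa_B+s_B/2-\sigma_B.$$

By Fact 1, $z\le(m+1)/2+\sigma_B$ for any one $B$. Consequently

$$z+\sum_B(t_B+1)\le\frac{m+1}2+\kappa+\frac s2=2\kappa+s$$

which contradicts (13). □
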